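\documentclass[conference,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\ans}{\mathsf{a}}
\newcommand{\kl}{\mathrm{kl}}
\allowdisplaybreaks

\begin{document}
\title{Query complexity of every identification problem with a pairwise oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner must answer a question about an unknown discrete distribution $P$, and can examine i.i.d.\ samples from $P$ only by asking whether two of them are equal. For every question with a unique correct answer and every finitely supported $P$, we determine the optimal expected number of queries up to a universal constant factor, as the error probability tends to zero. The answer is the value of an explicit linear program. It is attained by an estimator that uses two tests: comparing a sample with a list of representatives, and clustering a batch of fresh samples. The lower bound follows from a general information inequality. Any adaptive querying strategy can be replaced, at a constant factor in cost, by a fixed mixture of these tests that is at least as informative against all alternative distributions simultaneously. Representatives alone are optimal against nearby alternatives, but can lose an unbounded factor in general. As an application, we find the complexity of ranking clusters by size in closed form.
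\end{abstract}

\section{INTRODUCTION}
It is often easier to tell whether two items belong together than to say what either of them is. This happens in record linkage and in crowdsourced labelling, where the comparisons are also the main expense. We study sequential inference in this situation. Samples are drawn independently from an unknown distribution $P$, and an oracle tells the learner whether two chosen samples are equal. The learner must answer a given question about $P$ with error probability at most $\delta$, using few queries.

In the clustering application, the samples are random members of a population and $P$ lists the relative cluster sizes. One may want the clusters above a given size, the largest few, or a ranking. One may also ask whether a few clusters cover most of the population, or whether the entropy exceeds a given value. Sarmasarkar, Reddy and Karamchandani \cite{SRK} studied the first of these questions. Their estimator compares each new sample with stored representatives of the clusters. They obtained a lower bound of the same form as their upper bound only in a bandit model, where such comparisons are the only ones allowed and the constraint $\sum_i p_i=1$ is relaxed. They suggested that the bandit and pairwise models have similar complexity. The difficulty with the true model is that a learner can build any graph of comparisons among unlabelled samples. The likelihood of the answers is then a weighted count of the colourings of an adaptively chosen graph.

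We overcome this difficulty for all questions at once.
\begin{itemize}
\item We define a linear program with value $T(P)$ and show that the optimal expected number of queries is $\Theta(T(P)\log(1/\delta))$ as $\delta\to0$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The constants depend neither on the question nor on $P$ and its support size. The estimator does not know $P$.
\item We show that two simple tests, \emph{scans} and \emph{batches}, extract as much Kullback--Leibler (KL) information as any adaptive strategy, up to a constant factor in cost (Theorem~\ref{thm:info}).
\item We deduce that the suggestion of \cite{SRK} holds for alternatives within a factor two of $P$, provided a round stops at its first match, and that it fails in general (Corollaries~\ref{cor:local} and~\ref{cor:gap}). We also solve the program for the ranking problem (Corollary~\ref{cor:rank}).
\end{itemize}

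\subsection{Related Work}
The closest works are \cite{SRK}, on heavy hitters, and Shah et al.\ \cite{Shah}, on the mode. Their lower bounds for unrestricted pairwise estimators replace each pairwise query by two queries that reveal sample values, which can lose a factor of the order of the support size. Both papers give stronger bounds in modified bandit models. Top-$m$ identification is considered in \cite{CSK}. We are not aware of an earlier characterization that covers general questions.

Full clustering by pairwise queries is studied in \cite{MS,Lutz}, among many others. Teo et al.\ \cite{Teo} characterize the small-$\delta$ complexity of clustering a fixed set of items by repeatable noisy queries. There each pair is a bandit arm with independent responses, whereas our responses are dependent through the random sample values. This dependence can be exploited even with two clusters: the majority among $n$ randomly two-coloured items can be found with about $2n/3$ comparisons on average \cite{ARS}.

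Expressing complexity as a game between experiments and alternatives goes back to Chernoff \cite{Chernoff}; see \cite{GK,KCG} for bandits. Our estimator follows the classical scheme of estimating first and then verifying \cite{KS}. The new step is the reduction of all adaptive query graphs to two tests. Its proof uses a pairing of support elements, in the spirit of \cite{Paninski}, and a decomposition over single samples that resembles the reduction to single coins in \cite{LV}. Batches build on collision testing \cite{GR}, and our cost function is a truncated form of guesswork \cite{Massey}.

\section{PROBLEM FORMULATION}
All distributions have finite support in $\mathbb N$. Let $X_1,X_2,\ldots$ be i.i.d.\ samples. In the pairwise model, called QM2 in \cite{Shah,SRK}, a query is a pair $u\ne v$ and the oracle says whether $X_u=X_v$.

An \emph{identification problem} is a family $\mathcal F$ of distributions, closed under relabelling, with a correct answer $\ans(P)$ for each $P\in\mathcal F$. An answer consists of a value from an arbitrary set and a possibly empty set of support elements, each carrying a tag such as ``heavy'' or a rank. Relabelling $P$ relabels the tagged elements and changes nothing else. An estimator specifies a tagged element by pointing to one sample with that value. Prior knowledge, for instance of the support size, is expressed through $\mathcal F$. We assume no regularity of $\mathcal F$ or $\ans$. Put
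\[
\Alt(P)=\{Q\in\mathcal F:\ans(Q)\ne\ans(P)\}.
\]
An estimator may be adaptive and randomized, and may revisit any sample. It is \emph{$\delta$-true} if, under every member of $\mathcal F$, it stops with a wrong answer with probability at most $\delta$. We write $N$ for its number of queries.

In the analysis, $P$ has masses $p_1\ge\dots\ge p_k>0$, and $p_i=0$ for $i>k$. We write $[s]=\{1,\ldots,\min(s,k)\}$. Let $\tau_s(Q)$ be the mass of $Q$ outside its own $s$ heaviest elements, and set
\[
\tau_s=\tau_s(P),\qquad G(s)=\tau_0+\dots+\tau_{s-1}.
\]
Thus $G(s)$ is the expected cost of comparing a sample with representatives of $1,\ldots,s$ in turn, stopping at a match. Let $h(a,b)=a\log(a/b)-a+b$, with $h(0,b)=b$ and $h(a,0)=\infty$ for $a>0$. Let $h_+(a,b)$ equal $h(a,b)$ if $a>b$, and $0$ otherwise. We write $D$ for KL divergence and $\kl$ for its Bernoulli version. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We use $0\cdot\infty=0$ and $\min\{1,a/0\}=1$.

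Section~\ref{sec:main} presents the estimator and the main bounds. Sections~\ref{sec:bandit} and~\ref{sec:rank} give consequences. All proofs are in Section~\ref{sec:proofs}.

\section{QM2 ESTIMATOR}\label{sec:main}
\subsection{Algorithm}
Suppose we hold one representative of each of the elements $1,\ldots,\hat k$. We use two kinds of test, each with finitely many outcomes.
\begin{itemize}
\item A \emph{scan} is specified by a nonempty list of distinct representatives. A fresh sample is compared with them in order until a match occurs. The outcome is the matching element, or ``none''.
\item A \emph{batch} is specified by an ordering of all representatives and integers $1\le R\le\hat k$ and $\lambda\ge1$. Draw a Poisson$(\lambda)$ number of fresh samples and scan each against the first $R$ representatives. Compare all pairs of the samples that found no match. For each class containing two or more of them, scan one member against the remaining representatives. The outcome records which represented elements occurred at least twice, whether any other element did, and $\min(V,\hat k+1)$, where $V$ is the number of distinct values drawn.
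\end{itemize}
For a test $e$, let $\mu_e^Q$ be its outcome law and $c_e^Q\ge1$ its expected number of queries when the fresh samples have law $Q$.

Each round of Algorithm~\ref{alg} forms a rough estimate of the distribution, chooses a cheap combination of tests that should confirm an answer, and runs them.

\begin{algorithm}[h]
\caption{Estimator for an identification problem under QM2}\label{alg}
For $t=1,2,\ldots$, set $L=\log(2^t/\delta)$ and perform the following round on fresh samples.
\begin{enumerate}
\item Cluster $\lceil\sqrt L\rceil$ samples by comparing each with one member of every existing bin. Number the bins $1,\ldots,\hat k$, keep a representative of each, and let $\hat P$ be their empirical law.
\item Consider all scans, and all batches with $\lambda\le2/\min_i\hat p_i$. An answer $a$ that tags only represented elements, together with weights $z_e\ge0$ on these tests, is \emph{admissible} if
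\[
\textstyle\sum_e z_eD(\mu_e^{\hat P}\|\mu_e^Q)\ge1\quad\text{for all }Q\in\mathcal F\text{ with }\ans(Q)\ne a.
\]
Choose an admissible pair whose cost $\sum_ez_ec_e^{\hat P}$ is within $1/L$ of the infimum. If there is none, end the round.
\item Run each test $e$ independently $n_e=\lceil4Lz_e+\sqrt L\rceil$ times. Abandon the round if this step would exceed $L^2$ queries.
\item Stop and output $a$ if the likelihood of the outcomes under $\hat P$ is positive and is at least $e^L$ times their likelihood under every $Q\in\mathcal F$ with $\ans(Q)\ne a$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg} is $\delta$-true for every identification problem.
\end{lemma}

\subsection{Query Complexity Analysis}
For nonempty $S\subseteq[k]$ and $s\ge1$, define
\begin{align}
D_S(Q)&=\sum_{i\in S}h(p_i,q_i)+h\big(P(S^c),Q(S^c)\big),\label{eq:DS}\\
B_s(Q)&=\sum_{i:\,q_i>2p_i}q_i\min\Big\{1,\frac{sq_i}{\tau_s}\Big\}+h_+\Big(\frac{\tau_{4s}}5,\tau_s(Q)\Big).\label{eq:Bs}
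\end{align}
The quantity $D_S$ is the KL divergence after all elements outside $S$ are merged. The two terms of $B_s$ measure two ways in which a batch exposes $Q$: it would produce repetitions that are not seen, or it would produce fewer distinct values than are seen. For $s\ge k$ we have $B_s=B_k$ and $G(s)=G(k)$.

A \emph{plan} is a collection of nonnegative numbers $x_S$, for nonempty $S\subseteq[k]$, and $y_s$, for $s\in[k]$. Its cost and its information against $Q$ are
\[
c(x,y)=\sum_Sx_SG(|S|)+\sum_sy_sG(s),\qquad I_{x,y}(Q)=\sum_Sx_SD_S(Q)+\sum_sy_sB_s(Q).
\]
The complexity of the instance $P$ is
\begin{equation}\label{eq:T}
T(P)=\inf\big\{c(x,y):\ I_{x,y}(Q)\ge1\text{ for all }Q\in\Alt(P)\big\},
\end{equation}
with $T(P)=\infty$ if no plan is feasible.

\begin{theorem}\label{thm:upper}
For every identification problem and every $P\in\mathcal F$ with $T(P)<\infty$, Algorithm~\ref{alg} stops almost surely, and
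\[
\limsup_{\delta\to0}\frac{\E_P[N]}{\log(1/\delta)}\lesssim T(P).
\]
\end{theorem}

The matching lower bound is not asymptotic.

\begin{theorem}\label{thm:lower}
For every identification problem, every $P\in\mathcal F$ and every $\delta<0.4$, any $\delta$-true estimator satisfies
\[
\E_P[N]+\kappa^2\gtrsim T(P)\log\frac1{2.4\delta},
\]
where $\kappa\le k$ is the number of elements tagged in $\ans(P)$.
\end{theorem}

Theorem~\ref{thm:lower} comes from an inequality that does not refer to any particular question. A \emph{procedure} is an adaptive, possibly randomized strategy that makes a bounded number of queries. Besides the samples, it may query $k$ free representatives, whose values are $1,\ldots,k$ whatever the law of the samples. Let $\mathbb P_Q$ be the law of its transcript, including its random seed, when the samples have law $Q$.

\begin{theorem}\label{thm:info}
For every $P$ and every procedure there is a plan $(x,y)$ such that
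\[
c(x,y)\lesssim\E_P[N]\qquad\text{and}\qquad D(\mathbb P_P\|\mathbb P_Q)\le I_{x,y}(Q)\quad\text{for all }Q.
\]
\end{theorem}

The proof has three parts. First, we read off the plan from the comparisons that each sample would undergo if it never matched anything. Second, we treat a distribution $\tilde Q$ close to $P$. Each sample is given two candidate values, and $P$ and $\tilde Q$ differ only in the bias of the coin that chooses between them. Most queries can be answered without looking at any coin. Third, we pass from $\tilde Q$ to an arbitrary $Q$ by randomly changing sample values in a way that preserves every answer.

\begin{remark*}
Theorem~\ref{thm:upper} concerns small $\delta$ at a fixed instance, and we make no claim about running time. Theorem~\ref{thm:lower} also holds for the noisy pairwise oracle of \cite{SRK}, since a learner can add the noise itself. We do not prove a matching upper bound for that oracle.
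\end{remark*}

\section{COMPARISON WITH THE BANDIT SETTING}\label{sec:bandit}
The altered setting of \cite{SRK} allows only scans, and charges $|S|$ for a scan of $S$. Against nearby alternatives, the first restriction costs only a constant factor, and the correct price of a scan is $G(|S|)$.

\begin{corollary}\label{cor:local}
If $p_i/2\le q_i\le2p_i$ for all $i$, then
\[
\sup_{\text{procedures}}\frac{D(\mathbb P_P\|\mathbb P_Q)}{\E_P[N]}\asymp\max_S\frac{D_S(Q)}{G(|S|)}.
\]
Moreover, in the family of distributions on $[k]$, the Fisher information matrix at $P$ of any procedure is at most, in the semidefinite order, that of a nonnegative combination of scans with expected cost $\lesssim\E_P[N]$.
\end{corollary}

Against distant alternatives scans do not suffice. The next two examples are governed by the first and the second term of \eqref{eq:Bs}, respectively. Let $T_{\rm scan}(P)$ be the value of \eqref{eq:T} under the restriction $y=0$.

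\begin{corollary}\label{cor:gap}
Let $\mathcal F$ contain all distributions, and let $P$ be uniform on $[k]$.
\begin{enumerate}
\item[(a)] For finding the elements of mass at least $\gamma$, where $2/k<\gamma\le1/2$, we have $T(P)\asymp\gamma^{-2}$ and $T_{\rm scan}(P)\gtrsim k/\gamma$.
\item[(b)] For deciding whether some $M$ elements have total mass at least $1-\varepsilon$, where $1\le M\le k/8$ and $0<\varepsilon\le1/20$, we have $T(P)\asymp M/\log(1/\varepsilon)$ and $T_{\rm scan}(P)\gtrsim k/\log(1/\varepsilon)$.
\end{enumerate}
\end{corollary}

In case (a), the bandit expression $\sum_i1/\kl(p_i\|\gamma)$ of \cite{SRK} is at least $k/(2\gamma)$. It is therefore not a valid lower bound under QM2, even up to a constant.

\section{RANKING THE CLUSTERS}\label{sec:rank}
Let $\mathcal F$ consist of the distributions with exactly $k\ge2$ atoms, all of different masses. The task is to order the atoms by mass. Put $w_i=p_i/(p_i-p_{i+1})^2$ for $i<k$, and let $w_{(1)}\ge\dots\ge w_{(k-1)}$ be these numbers sorted.

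\begin{corollary}\label{cor:rank}
For every $P\in\mathcal F$, we have $T(P)\asymp\sum_{s=1}^{k-1}w_{(s)}\tau_{s-1}$.
\end{corollary}

The $s$th hardest pair is weighted by the mass outside the $s-1$ largest clusters, wherever that pair lies in the ranking. The reduction to direct queries used in \cite{Shah,SRK} gives only the first term. For a Zipf law $p_i\propto i^{-\beta}$ with fixed $\beta$, the sum has order $k^4$ for $0<\beta<2$, order $k^4\log k$ for $\beta=2$, and order $k^{2+\beta}$ for $\beta>2$. For $\beta<1$ its first term has order $k^3$.

\section{PROOFS}\label{sec:proofs}
Since $\tau_s$ is nonincreasing, $s\tau_s\le G(s)$ and $G(ns)\le nG(s)$ for integers $n\ge1$. For the same reason,
\begin{equation}\label{eq:rearr}
f_s\in[0,1],\quad\sum_sf_s\le n\quad\Longrightarrow\quad\sum_sf_s\tau_{s-1}\le G(n).
\end{equation}
Splitting the sum at $i=s$ gives
\begin{equation}\label{eq:frac}
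\sum_{i\le k}\min\{1,sp_i/\tau_s\}\le2s.
\end{equation}
We also use the following elementary bounds, each of which is a statement about the ratio $b/a$:
\begin{gather}
(\sqrt a-\sqrt b)^2\le h(a,b)\le(a-b)^2/b,\qquad\big(|a-b|-a/96\big)_+\lesssim h(a,b),\label{eq:h1}\\
h(a,b)\gtrsim a\big(1+\log(a/b)\big)\ \text{ if }b\le a/2,\qquad h(a,b)\gtrsim b\ \text{ if }b\ge2a.\label{eq:h2}
\end{gather}

\subsection{Proof of Lemma \ref{lem:correct}}
Condition on the sample values in step 1 of a round. Relabel the true distribution so that bin $i$ represents element $i$, and call the result $Q\in\mathcal F$. If the chosen answer is wrong, then $\ans(Q)\ne a$. Every outcome sequence accepted in step 4 then has $Q$-probability at most $e^{-L}$ times its $\hat P$-probability. So round $t$ errs with probability at most $2^{-t}\delta$. Summing over $t$ proves the lemma.\qed

\subsection{Proof of Theorem \ref{thm:upper}}
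We first show that every plan can be carried out by tests.

\begin{lemma}\label{lem:tests}
Suppose we hold representatives of $[k]$. For every plan there are weights $z_e\ge0$, on scans and on batches with $\lambda\le1/p_k$, such that $\sum_ez_ec_e^P\lesssim c(x,y)$ and $\sum_ez_eD(\mu_e^P\|\mu_e^Q)\ge I_{x,y}(Q)$ for all $Q$.
\end{lemma}
\begin{proof}
It suffices to treat each $D_S$ and each $B_s$ separately. If $|S|=s$, scan $1,\ldots,s$ and then the other elements of $S$. This costs at most $G(s)+s\tau_s\le2G(s)$, and its divergence is at least $D_S(Q)$.

Now consider $B_s$ and put $R=4s$. If $R\ge k$, the second term of $B_s$ vanishes and the first is $\lesssim D_{[k]}(Q)$ by \eqref{eq:h2}. A full scan, of cost $G(k)\le4G(s)$, then suffices.

Suppose $R<k$. The function $\varphi(\lambda)=\sum_i\min\{1,\lambda p_i\}$ is nondecreasing and $1$-Lipschitz, with $\varphi(1)=1$ and $\varphi(1/p_k)=k$. Let $\lambda$ be the largest integer with $\varphi(\lambda)\le R$. Then $\lambda<1/p_k$ and $\varphi(\lambda)\ge3s$. Since $i\min\{1,\lambda p_i\}\le\varphi(\lambda)\le s+\lambda\tau_s$, we get
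\[
\lambda p_i\le R/i<1\ \text{ for }i>R,\qquad\lambda\tau_R\le R,\qquad\lambda\tau_s\ge s.
\]
Take the batch with these parameters and the order $1,\ldots,k$. Its expected cost is at most
\[
\lambda G(R)+\tfrac12(\lambda\tau_R)^2+\tfrac12\sum_{i>R}i(\lambda p_i)^2\le4\lambda G(s)+R^2\le20\lambda G(s).
\]
Let $J$ be the divergence between its outcome laws under $P$ and $Q$. We bound $J$ from below in two ways.

Under $P$ we have $V\le k$ and $\E V\ge(1-1/e)\varphi(\lambda)\ge1.8s$. Under $Q$, the variable $V$ is at most $s$ plus a Poisson variable of mean $\lambda\tau_s(Q)$. Apply the variational bound $D(\mu\|\nu)\ge\E_\mu f-\log\E_\nu e^f$ to $f=\theta\min(V,k+1)$. Since $0.8s\ge\lambda\tau_R/5$,
\[
J\ge\sup_{\theta\ge0}\big\{0.8s\theta-\lambda\tau_s(Q)(e^\theta-1)\big\}=h_+\big(0.8s,\lambda\tau_s(Q)\big)\ge\lambda h_+\big(\tau_{4s}/5,\tau_s(Q)\big).
\]

Next let $\rho(b)=1-e^{-b}(1+b)$, the probability that a Poisson$(b)$ variable is at least two. The counts of different elements are independent, so
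\[
J\ge\sum_{i>R}\kl\big(\rho(\lambda p_i)\,\|\,\rho(\lambda q_i)\big).
\]
Here the terms with $i>k$ add up to the divergence of the single bit recording a repeated unrepresented element. If $a\le1$ and $b>2a$, then $\kl(\rho(a)\|\rho(b))\gtrsim\min\{b,b^2\}$. Indeed, for $b\le10$ it is at least $(\sqrt{\rho(b)}-\sqrt{\rho(b/2)})^2\gtrsim b^2$. For $b>10$ it is at least $(2/e)(b-\log(1+b))-\log2\gtrsim b$.

As $\lambda\ge s/\tau_s$, the terms with $i>R$ in the sum in \eqref{eq:Bs} total $\lesssim J/\lambda$. Those with $i\le R$ total $\lesssim D_{[R]}(Q)$ by \eqref{eq:h2}. Hence $B_s(Q)\lesssim J/\lambda+D_{[R]}(Q)$. Weight $1/\lambda$ on the batch and weight $1$ on the scan of $[R]$ cost at most $24G(s)$, and scaling by a constant finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We need a continuity property. Let $\mu$ be a law on a finite set, and let $\mu_1,\mu_2,\mu_3$ have the same support as $\mu$ and tend to $\mu$. Then, uniformly over all laws $\nu$,
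\begin{equation}\label{eq:cont}
\sum_o\mu_1(o)\log\frac{\mu_2(o)}{\nu(o)}\ge\tfrac12D(\mu_3\|\nu)-o(1).
\end{equation}
To see this, note that $\mu_1\ge(1-o(1))\mu_3$. So $\sum\mu_1\log(1/\nu)\ge(1-o(1))(D(\mu_3\|\nu)+H(\mu_3))$, where $H$ is entropy, while $\sum\mu_1\log\mu_2\to-H(\mu)$.

Fix $T'>T(P)$. Lemma~\ref{lem:tests} gives weights $z^*$ of $P$-cost $\lesssim T'$ whose divergence is at least $1$ against all of $\Alt(P)$. Consider one round as $L\to\infty$, and identify each bin with its element. By Hoeffding's inequality, except with probability $o(L^{-2})$, step 1 finds all $k$ elements and $\|\hat P-P\|_\infty\le L^{-1/8}$. Condition on such an outcome of step 1.

The tests of step 2 then include those used by $z^*$ and belong to a fixed finite set. For each of them, $c_e^{\hat P}\to c_e^P$, and $\mu_e^{\hat P}$ tends to $\mu_e^P$ and has the same support. By \eqref{eq:cont}, the pair $(\ans(P),4z^*)$ is admissible for large $L$. So the chosen weights satisfy $\sum_ez_e\le\sum_ez_ec_e^P\lesssim T'$. Step 3 therefore has expected cost $\lesssim T'L$, and by Markov's inequality it is abandoned with probability $o(1)$.

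Since $n_e\ge\sqrt L$, the empirical outcome law of each test converges in probability to $\mu_e^P$. By \eqref{eq:cont} and admissibility, with probability $1-o(1)$ all the log-likelihood ratios in step 4 are at least
\[
\tfrac12\sum_en_eD(\mu_e^{\hat P}\|\mu_e^Q)-o(L)\ge2L-o(L)\ge L.
\]

Step 1 costs at most $k\lceil\sqrt L\rceil$, and its exceptional outcomes add $o(1)$ to the expected cost of step 3. Thus every round with large enough $L$ stops with probability at least $1/2$ and has expected cost $\lesssim T'L$. Rounds are independent, so the algorithm stops almost surely. For small $\delta$,
\[
\E_P[N]\lesssim T'\sum_{t\ge1}2^{1-t}\log(2^t/\delta)\lesssim T'\log(1/\delta).
\]
Let $T'$ decrease to $T(P)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:info}}
If the procedure makes at most $n$ queries, we may number the samples in order of first use and keep only $2n$ of them. There are then finitely many deterministic procedures. Both inequalities of the theorem are preserved by averaging over the seed, so we assume the procedure is deterministic.

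An \emph{item} is a sample or a representative. Two items are \emph{neighbours} if they are compared, and $\deg v$ is the number of queries involving $v$. A sample is \emph{matched} if some query involving it is answered ``yes''. Unless stated otherwise, the sample values $X$ are i.i.d.\ with law $P$.

For a sample $v$, the \emph{$v$-muted run} answers ``no'' to every query involving $v$ and answers all other queries truthfully. Let $d_v$ be the degree of $v$ in this run, and $A_v\subseteq[k]$ the set of values of its neighbours. The muted run is independent of $X_v$, and the real run agrees with it until $v$ is first matched. So $v$ is matched if and only if $X_v\in A_v$, and otherwise the two runs coincide. Define
\[
m_i=\sum_v\E\max\big\{\one\{i\in A_v\},\ \min\{1,d_vp_i/\tau_{d_v}\}\big\},\qquad i\in[k].
\]
Order $[k]$ by decreasing $m_i$, followed by $k+1,k+2,\ldots$, and call this the \emph{$m$-order}. For $s\le k$, let $F_s$ be the set of its first $s$ elements and $m_{(s)}$ the $s$th largest $m_i$. Put $m_{(s)}=0$ for $s>k$, and for $s\ge1$ let
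\[
\omega_s=m_{(s)}-m_{(s+1)},\qquad\omega'_s=\sum_v\Pr(d_v=s).
\]
For nonnegative $f$ we then have
\begin{equation}\label{eq:layer}
\sum_{i\le k}m_if_i=\sum_{s\le k}\omega_s\sum_{i\in F_s}f_i.
\end{equation}
None of these objects depends on $Q$.

\begin{lemma}\label{lem:cost}
$\sum_s(\omega_s+\omega'_s)G(s)\le8\E_P[N]$.
\end{lemma}
\begin{proof}
The $j$th query involving $v$ in the muted run is also made in the real run if $X_v$ differs from the values of the previous $j-1$ partners. Given the muted run, this has probability at least $\tau_{j-1}$. Hence
\[
\sum_s\omega'_sG(s)=\sum_v\E G(d_v)\le\sum_v\E\deg v\le2\E_P[N].
\]
Next, $\sum_s\omega_sG(s)=\sum_sm_{(s)}\tau_{s-1}$. For each $v$, the maxima in the definition of $m_i$ lie in $[0,1]$, and by \eqref{eq:frac} their sum over $i$ is at most $3d_v$. By \eqref{eq:rearr}, $\sum_sm_{(s)}\tau_{s-1}\le\sum_v\E G(3d_v)\le6\E_P[N]$.
\end{proof}

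Now fix $Q$ and write $D_S=D_S(Q)$ and $J_s=D_{[32s]}(Q)+B_{8s}(Q)$. We will prove
\begin{equation}\label{eq:goal}
D(\mathbb P_P\|\mathbb P_Q)\lesssim\sum_{s\le k}\omega_sD_{F_s}+\sum_s(\omega_s+\omega'_s)J_s.
\end{equation}
The right side is the information of a plan that does not depend on $Q$. That plan costs at most $41\sum_s(\omega_s+\omega_s')G(s)$. So \eqref{eq:goal} and Lemma~\ref{lem:cost} imply the theorem, after scaling the plan by a constant.

Divide $(0,1)$ into intervals of lengths $p_i$, placed from right to left in the $m$-order. Let $\ell(t)$ be the element whose interval contains $t$. Then $F_s$ occupies $(t_s,1)$, where $t_s=1-P(F_s)$. The next lemma constructs the intermediate distribution.

\begin{lemma}\label{lem:near}
There is a distribution $\tilde Q$ on $[k]$ with $|\tilde q_j-p_j|\le p_j/24$ such that, for every $s\le k$,
\[
\sum_{j\in F_s}|\tilde q_j-q_j|\lesssim D_{F_s}\qquad\text{and}\qquad\chi_s^2\lesssim D_{F_s}.
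\]
Here $\chi_s^2$ is the chi-square divergence of $\tilde Q$ from $P$ after the elements outside $F_s$ are merged.
\end{lemma}
\begin{proof}
Let $\eta=1/96$, and let $\bar q_j$ be the point of $[(1-\eta)p_j,(1+\eta)p_j]$ nearest to $q_j$. By \eqref{eq:h1}, $|q_j-\bar q_j|\lesssim h(p_j,q_j)$. Put $\Delta=1-\sum_j\bar q_j$, so that $|\Delta|\le\eta$. Spread the signed mass $\Delta$ uniformly over $(0,|\Delta|/(3\eta))$, map it to $[k]$ by $\ell$, and add it to $\bar q$. The result $\tilde Q$ has total mass one and $|\tilde q_j-p_j|\le4\eta p_j$.

If $t_s\ge|\Delta|/(3\eta)$, this correction misses $F_s$ and the first bound follows. Otherwise write
\[
\Delta=\sum_{j\in F_s}(q_j-\bar q_j)+\big(Q(F_s^c)-t_s\big)+\Big(t_s-\sum_{j\notin F_s}\bar q_j\Big).
\]
By \eqref{eq:h1}, for a universal $C$ we have $|\Delta|\le CD_{F_s}+2\eta t_s\le CD_{F_s}+\frac23|\Delta|$. So the whole correction is $\lesssim D_{F_s}$, and the first bound follows again.

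For the second bound, let $H_s^2(\cdot,\cdot)$ be the sum of squared differences of square roots of the merged distributions. Since $\tilde Q\le\frac{25}{24}P$,
\[
\chi_s^2\le5H_s^2(P,\tilde Q)\le10H_s^2(P,Q)+10H_s^2(Q,\tilde Q)\le10D_{F_s}+20\sum_{j\in F_s}|\tilde q_j-q_j|.\qedhere
\]
\end{proof}

We now represent $P$ and $\tilde Q$ using the same random pair of candidate values.

\begin{lemma}\label{lem:hint}
There is a random triple $(U,U',\psi)\in[k]^2\times[-\frac12,\frac12]$, called a \emph{hint}, with the following properties. Choosing between $U$ and $U'$ by a fair coin gives the law $P$. Choosing $U$ with probability $(1+\psi)/2$, and $U'$ otherwise, gives the law $\tilde Q$. Finally,
\[
\E\big[\psi^2(m_U+m_{U'})\big]\lesssim\sum_{s\le k}\omega_sD_{F_s}.
\]
\end{lemma}
\begin{proof}
Put $g(t)=\tilde q_{\ell(t)}/p_{\ell(t)}-1$, $\bar g(t)=t^{-1}\int_0^tg$ and $\Psi=4(g-2\bar g)$. Then $|\Psi|\le1/2$ and $\bar g(1)=0$. With probability $1/2$, draw $\zeta$ uniformly from $(0,1)$, draw $\xi$ independently with density $2\xi$ on $(0,1)$, and take the hint $(\ell(\zeta),\ell(\xi\zeta),\Psi(\zeta))$. Otherwise draw $\zeta$ with density $(1+2\zeta)/2$ and take $(\ell(\zeta),\ell(\zeta),0)$.

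In the first case $\xi\zeta$ has density $2(1-t)$. With a fair coin, the chosen point of $(0,1)$ therefore has density $\frac14+\frac12(1-t)+\frac14(1+2t)=1$. The bias adds
\[
\frac14\Psi(t)-\frac14\int_t^1\Psi(\zeta)\frac{2t}{\zeta^2}\,d\zeta=g(t)-2\bar g(t)+2\bar g(t)=g(t),
\]
because $\Psi(\zeta)/(4\zeta^2)$ is the derivative of $\bar g(\zeta)/\zeta$. This proves the two claims about laws.

Since $m_{U'}\le m_U$, the expectation in the lemma is at most
\[
\int_0^1\Psi(t)^2m_{\ell(t)}\,dt=\sum_{s\le k}\omega_s\int_{t_s}^1\Psi(t)^2\,dt.
\]
Replace $g$ on $(0,t_s)$ by its mean on that interval, and call the result $g_s$. This leaves $\Psi$ unchanged on $(t_s,1)$, and $\|g_s\|_2^2=\chi_s^2$. Hardy's inequality $\|t^{-1}\int_0^tf\|_2\le2\|f\|_2$ \cite{HLP} gives $\int_{t_s}^1\Psi^2\le400\chi_s^2$. Apply Lemma~\ref{lem:near}.
\end{proof}

Generate each sample from an independent hint and a coin. Consider an observer who knows all hints and answers the queries as follows. The \emph{candidate set} of a sample is $\{U,U'\}$ while its coin is unopened. For an opened sample or a representative, it is the singleton containing its value. If the candidate sets of the two queried items are disjoint, the observer answers ``no''. Otherwise it opens their coins and answers truthfully. Let $\mathcal R$ be the record of all hints and opened coins. The record determines the transcript, and every matched sample is opened. Given $\mathcal R$, the unopened coins are independent and have their original biases.

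\begin{lemma}\label{lem:record}
The laws of $\mathcal R$ under fair and biased coins satisfy $D(\mathcal R_{\rm fair}\|\mathcal R_{\rm biased})\lesssim\sum_{s\le k}\omega_sD_{F_s}$.
\end{lemma}
\begin{proof}
We have $\kl(\frac12\|\frac{1+\psi}2)=-\frac12\log(1-\psi^2)\le\psi^2$. By the chain rule, the divergence is at most $\sum_v\E[\psi_v^2\one\{v\text{ is opened}\}]$, computed with fair coins.

Fix $v$ and run the observer with the candidate set of $v$ replaced by the empty set. This produces the $v$-muted run. Let $A'_v$ be the union of the candidate sets of the partners of $v$, each taken at the time of its comparison with $v$. This set is independent of the hint of $v$. The real observer agrees with the modified one until it opens $v$. So it opens $v$ only if $U_v\in A'_v$ or $U'_v\in A'_v$.

In the modified run, consider the first comparison of $v$ with a partner whose candidate set contains $i$. Given all that the observer has seen, this partner has value $i$ with probability at least $1/2$. Hence $\Pr(i\in A'_v)\le2\Pr(i\in A_v)$. Summing over $v$ bounds the divergence by $2\E[\psi^2(m_U+m_{U'})]$, and Lemma~\ref{lem:hint} applies.
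\end{proof}

To pass from $\tilde Q$ to $Q$ we use a Markov kernel $K$ from $[k]$ to $\mathbb N$. It should move little mass into or out of each $F_s$, and a value that it moves should be able to avoid any small forbidden set. Write
\begin{gather*}
K'(j,i)=K(j,i)\one\{i\ne j\},\qquad r_i=\sum_jp_jK'(j,i),\\
\alpha(j,s)=\min\{1-K(j,\Phi):\ |\Phi|\le2s,\ j\notin\Phi\},\qquad\alpha_0=1/640.
\end{gather*}

\begin{lemma}\label{lem:kernel}
There is a kernel $K$ with $\tilde QK=Q$ such that $r_i\le2q_i$ for all $i$, and
\begin{align}
\sum_{j\in F_s}\Big(r_j+p_j\log\frac1{K(j,j)}\Big)&\lesssim D_{F_s}+J_s\qquad(1\le s\le k),\label{eq:K1}\\
\sum_{j:\,\alpha(j,s)<\alpha_0}p_j\log\frac1{\alpha(j,s)}&\lesssim J_s\qquad(s\ge1).\label{eq:K2}
\end{align}
\end{lemma}
\begin{proof}
\emph{Slices of $Q$.} For $\sigma\in(0,1)$, let $\theta$ solve $\sum_i\min\{q_i,\theta\}=\sigma$, and put $\Lambda(\sigma)=\{i:q_i>\theta\}$. Since $d\sigma=|\Lambda(\sigma)|\,d\theta$, the uniform laws on $\Lambda(\sigma)$ integrate over $\sigma$ to $Q$. Let $W_\sigma$ be the uniform law on the last $\lceil|\Lambda(\sigma)|/2\rceil$ elements of $\Lambda(\sigma)$ in the $m$-order. Then $\int_0^1W_\sigma\,d\sigma\le2Q$. Also $\sigma\ge Q(\Lambda(\sigma)^c)$, so $\sigma<\tau_{8s}(Q)$ forces $|\Lambda(\sigma)|>8s$. Therefore
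\begin{equation}\label{eq:wide}
\sigma<\tau_{8s}(Q)\quad\Longrightarrow\quad W_\sigma(\Phi)\le\tfrac12\text{ for }|\Phi|\le2s,\ \text{ and }W_\sigma(F_s)=0\text{ if }s\le k.
\end{equation}

\emph{The kernel.} Call $j\in[k]$ \emph{depleted} if $q_j<p_j/2$. For such $j$, let $\sigma_j=\xi\tau_{j-1}/10$, where $\xi$ has density $2\xi$ on $(0,1)$, and let $\nu_j=\E W_{\sigma_j}$. The densities of the $\sigma_j$ at a point $\sigma$, weighted by $p_j=\tau_{j-1}-\tau_j$, add up to at most
\[
\sum_{j:\,\tau_{j-1}>10\sigma}p_j\frac{200\sigma}{\tau_{j-1}^2}\le200\sigma\int_0^\infty\frac{dt}{\max\{t,10\sigma\}^2}=40.
\]
Hence the measure $b=\frac1{160}\sum_{j\text{ depleted}}p_j\nu_j$ satisfies $b\le Q/2$.

Build a coupling $\Gamma$ of $\tilde Q$ and $Q$ as follows. From each depleted $j$, send mass $p_j/160$ according to $\nu_j$. Couple the remaining masses so that as much as possible stays on the diagonal. Put $K(j,i)=\Gamma(j,i)/\tilde q_j$. By construction,
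\[
\Gamma(j,j)\ge\min\big\{\tilde q_j-\tfrac{p_j}{160}\one\{j\text{ depleted}\},\ q_j-b_j\big\}\ge\tfrac12\min\{\tilde q_j,q_j\}.
\]
So both $\tilde q_j-\Gamma(j,j)$ and $q_j-\Gamma(j,j)$ are at most
\[
o_j=|\tilde q_j-q_j|+p_j\one\{j\text{ depleted}\}+b_j.
\]
As $P\le2\tilde Q$, we get $r_i\le2q_i$ for all $i$ and $r_j\le2o_j$ for $j\le k$. If $j$ is not depleted, then $K(j,j)\ge1/5$, and so $p_j\log(1/K(j,j))\lesssim o_j$. If $j$ is depleted, then $K(j,j)\ge q_j/(3p_j)$, and \eqref{eq:h2} gives
\begin{equation}\label{eq:dep}
p_j+p_j\log(1/K(j,j))\lesssim h(p_j,q_j).
\end{equation}
Together with Lemma~\ref{lem:near}, these bounds show that the left side of \eqref{eq:K1} is $\lesssim D_{F_s}+b(F_s)$.

\emph{The remaining sums.} We must bound $b(F_s)$ and the left side of \eqref{eq:K2} by a constant times $J_s$. Both are sums over depleted $j$, because $\alpha(j,s)\ge K(j,j)$. Put $R=32s$ and $\tau'=\tau_{8s}(Q)$. By \eqref{eq:dep}, the indices $j\le R$ contribute $\lesssim D_{[R]}$ to each sum.

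For depleted $j>R$ we have $\tau_{j-1}\le\tau_R$ and $K(j,\cdot)\ge\nu_j/320$. Thus, by \eqref{eq:wide},
\[
\Pr(\sigma_j<\tau')\ge\min\{1,(10\tau'/\tau_R)^2\},\qquad\alpha(j,s)\ge\alpha_0\Pr(\sigma_j<\tau').
\]
If $10\tau'\ge\tau_R$, these indices contribute nothing to either sum. If $10\tau'<\tau_R$, their contribution to each is
\[
\lesssim\tau_R\Big(1+\log\frac{\tau_R}{10\tau'}\Big)\lesssim h_+(\tau_R/5,\tau')\le B_{8s}(Q),
\]
again by \eqref{eq:h2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
It remains to prove \eqref{eq:goal}, and we may assume that its right side is finite. We compare two ways of generating hints, coins, the values $\tilde X$ that they determine, and final values $Y$.

In the \emph{reference experiment} the coins are biased, and $Y_v\sim K(\tilde X_v,\cdot)$ independently. Then $Y$ is i.i.d.\ with law $Q$.

In the \emph{constrained experiment} we first use fair coins, obtaining values $X$ and a record $\mathcal R$. We redraw the unopened coins with their biased laws to obtain $\tilde X$. This changes neither the record nor the transcript, and neighbours, degrees and matches below refer to that transcript. Set $Y=\tilde X$ on representatives and matched samples. Call an unmatched sample $v$ \emph{loose} if $\alpha(\tilde X_v,\deg v)\ge\alpha_0$, and \emph{tight} otherwise. Process the loose samples in order of increasing degree, and then the tight ones. When $v$ is processed, let
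\[
\Phi_v=\{\tilde X_u:u\text{ a neighbour of }v\}\cup\{Y_u:u\text{ an already processed neighbour of }v\},
\]
and draw $Y_v$ from $K(\tilde X_v,\cdot)$ conditioned to avoid $\Phi_v$.

We have $|\Phi_v|\le2\deg v$. Also $\tilde X_v\notin\Phi_v$, because $v$ is unmatched and its processed neighbours avoided $\tilde X_v$. The conditioning event thus has probability at least $\alpha(\tilde X_v,\deg v)$. This is positive almost surely, by the finite bound for tight samples below.

The values $Y$ give the same answer as $X$ to every query made. So the transcript on $Y$ has law $\mathbb P_P$ in the constrained experiment and law $\mathbb P_Q$ in the reference experiment. Given the record, the unopened coins have the same law in both. Data processing and the chain rule give
\begin{align}
D(\mathbb P_P\|\mathbb P_Q)\le D(\mathcal R_{\rm fair}\|\mathcal R_{\rm biased})&+\E\sum_{v\text{ matched}}\log\frac1{K(\tilde X_v,\tilde X_v)}\nonumber\\
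&+\E\sum_{v\text{ unmatched}}\log\frac1{1-K(\tilde X_v,\Phi_v)},\label{eq:chain}
\end{align}
with expectations in the constrained experiment. Lemma~\ref{lem:record} bounds the first term.

Given $\mathcal R$, each of $X$ and $\tilde X$ has independent coordinates, and every possible value of $\tilde X_v$ is taken by $X_v$ with probability at least $1/2$. Hence, for $f\ge0$ and any set $Z$ of items determined by $\mathcal R$,
\begin{equation}\label{eq:compare}
\E[f(\tilde X_v)\mid\mathcal R]\le2\E[f(X_v)\mid\mathcal R],\qquad\Pr(i\in\tilde X_Z\mid\mathcal R)\le2\Pr(i\in X_Z\mid\mathcal R),
\end{equation}
where $X_Z$ is the set of values on $Z$. We use \eqref{eq:compare} to return to $X$, and then use the independence of $X_v$ from the $v$-muted run.

\emph{Matched samples.} Here $\tilde X_v=X_v$, and $v$ is matched with value $j$ with probability $p_j\Pr(j\in A_v)$. These samples contribute at most $\sum_jm_jp_j\log(1/K(j,j))$.

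\emph{Tight samples.} An unmatched sample has $\deg v=d_v$. By \eqref{eq:compare} and \eqref{eq:K2}, the contribution is at most
\[
\E\sum_{v\text{ tight}}\log\frac1{\alpha(\tilde X_v,\deg v)}\le2\sum_s\omega'_s\sum_{j:\,\alpha(j,s)<\alpha_0}p_j\log\frac1{\alpha(j,s)}\lesssim\sum_s\omega'_sJ_s.
\]

\emph{Loose samples.} The term of a loose sample $v$ is at most $\alpha_0^{-1}\sum_iK'(\tilde X_v,i)\one\{i\in\Phi_v\}$. There are two ways for $i$ to belong to $\Phi_v$.

The first is that $i=\tilde X_u$ for a neighbour $u$. By both parts of \eqref{eq:compare}, the expectation of $K'(\tilde X_v,i)$ on this event is at most $4r_i\Pr(i\in A_v)$. The total contribution is $\lesssim\sum_{i\le k}m_ir_i$.

The second is that $i=Y_u\ne\tilde X_u$ for an earlier neighbour $u$. Let $E_{v,i,s}$ be the expectation of $K'(\tilde X_v,i)$ on the event that this happens, $v$ is loose and $\deg v=s$. Dropping the condition on $u$ gives
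\begin{equation}\label{eq:E1}
E_{v,i,s}\le2r_i\Pr(d_v=s).
\end{equation}
For a second bound, assume $\tau_s>0$. The neighbour $u$ is loose and has degree at most $s$. Given $\tilde X$, it moves to $i$ with probability at most $K'(\tilde X_u,i)/\alpha_0$. Let $\mathcal E_u$ be the event that $u$ and $v$ are unmatched neighbouring samples with $\deg u\le\deg v=s$. By \eqref{eq:compare},
\[
E_{v,i,s}\le\frac4{\alpha_0}\sum_{u\ne v}\E\big[\one_{\mathcal E_u}K'(X_v,i)K'(X_u,i)\big].
\]
We have $\mathcal E_u=\mathcal E'_u\cap\{X_u\notin A_u\}$, where $\mathcal E'_u$ imposes the same conditions on the $u$-muted run. The event $\mathcal E_u'$ and the value $X_v$ are determined by the samples other than $u$. On $\mathcal E'_u$ we have $|A_u|\le s$, so $X_u\notin A_u$ has conditional probability at least $\tau_s$. Therefore
\[
\E\big[\one_{\mathcal E_u}K'(X_v,i)K'(X_u,i)\big]\le r_i\E\big[\one_{\mathcal E'_u}K'(X_v,i)\big]\le\frac{r_i}{\tau_s}\E\big[\one_{\mathcal E_u}K'(X_v,i)\big].
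\]
Since $\sum_u\one_{\mathcal E_u}\le s\one\{d_v=s\}$, it follows that
\begin{equation}\label{eq:E2}
E_{v,i,s}\lesssim\frac{sr_i^2}{\tau_s}\Pr(d_v=s).
\end{equation}
By \eqref{eq:E1} and \eqref{eq:E2}, the second way contributes
\[
\lesssim\sum_s\omega'_s\sum_ir_i\min\{1,sr_i/\tau_s\}.
\]
Recall that $r_i\le2q_i$. The elements with $q_i>2p_i$ thus contribute at most $4\sum_s\omega'_sB_{8s}(Q)$ to this sum. The others have $r_i\le4p_i$, and contribute at most $4\sum_{i\le k}m_ir_i$ by the definition of $m_i$.

\emph{Conclusion.} The last two terms of \eqref{eq:chain} are together
\[
\lesssim\sum_{j\le k}m_j\Big(r_j+p_j\log\frac1{K(j,j)}\Big)+\sum_s\omega'_sJ_s.
\]
Applying \eqref{eq:layer} and \eqref{eq:K1} to the first sum proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We may assume $\E_P[N]<\infty$. After the estimator stops, check whether its output equals $\ans(P)$. If it tags exactly $\kappa$ samples, this is done by comparing them with the free representatives of the $\kappa$ elements tagged in $\ans(P)$. Otherwise no query is needed. Truncate the whole process after $n$ queries. The result is a procedure with expected cost at most $\E_P[N]+\kappa^2$.

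Let $\pi_n$ be the $P$-probability that the check is completed and succeeds. Then $\lim_n\pi_n\ge1-\delta$. Under any $Q\in\Alt(P)$ the same event means that the estimator erred, so its probability is at most $\delta$. For large $n$, data processing gives $D(\mathbb P_P\|\mathbb P_Q)\ge\kl(\pi_n\|\delta)$ for all $Q\in\Alt(P)$. The plan of Theorem~\ref{thm:info}, divided by $\kl(\pi_n\|\delta)$, is thus feasible in \eqref{eq:T}. Hence $T(P)\,\kl(\pi_n\|\delta)\lesssim\E_P[N]+\kappa^2$. Let $n\to\infty$ and use $\kl(1-\delta\|\delta)\ge\log(1/(2.4\delta))$ \cite{KCG}.\qed

\subsection{Proof of Corollary \ref{cor:local}}
For these $Q$ the sum in \eqref{eq:Bs} is empty and $\tau_s(Q)\ge\tau_s/2$, so $B_s(Q)=0$ for all $s$. Theorem~\ref{thm:info} gives the upper bound. The scan used for $D_S$ in Lemma~\ref{lem:tests} gives the lower bound. The same two results bound $D(\mathbb P_P\|\mathbb P_Q)$, for all $Q$ on $[k]$ near $P$, by the divergence of one fixed combination of scans. Expanding both sides to second order at $Q=P$ gives the claim on Fisher information.\qed

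\subsection{Proof of Corollary \ref{cor:gap}}
Here $s/2\le G(s)\le s$ for $s\le k$, and $\tau_s\ge1/2$ for $s\le k/2$. Since $h(a,b)\le|a-b|\max\{1,\log(a/b)\}$, every $Q\ge\theta P$ satisfies
\begin{equation}\label{eq:l1}
D_S(Q)\le2\max\{1,\log(1/\theta)\}\sum_{i\in S}|p_i-q_i|.
\end{equation}

(a) Every alternative has an atom of mass at least $\gamma>2/k$, so $B_1(Q)\ge\gamma^2$ and $T(P)\le\gamma^{-2}$. For the lower bounds, let $Q$ be $(1-\gamma)P$ plus mass $\gamma$ on a uniformly random element of $[k]$. By \eqref{eq:l1}, $\E D_S(Q)\le4\gamma|S|/k$. The second term of $B_s(Q)$ vanishes because $Q\ge P/2$. The first is at most $2\gamma\min\{1,2\gamma s/\tau_s\}\le8s\gamma^2$. Averaging the constraint in \eqref{eq:T} over $Q$ proves both lower bounds.

(b) Every alternative has $\tau_M(Q)\le\varepsilon$. So $B_M(Q)\ge h_+(1/10,\varepsilon)\gtrsim\log(1/\varepsilon)$, which gives the upper bound. For the lower bounds, let $Q$ be $\varepsilon P$ plus mass $1-\varepsilon$ spread evenly over a uniformly random $M$-subset of $[k]$. By \eqref{eq:l1}, $\E D_S(Q)\le4(|S|/k)\log(1/\varepsilon)$. All atoms of $Q$ are at most $1/M$, so the first term of $B_s(Q)$ is at most $2s/M$ and the second vanishes for $s\le M/2$. For larger $s$ the second term is at most $\log(1/\varepsilon)$, since $\tau_s(Q)\ge\varepsilon\tau_s$. Thus $B_s(Q)\lesssim(s/M)\log(1/\varepsilon)$, and we average as before.\qed

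\subsection{Proof of Corollary \ref{cor:rank}}
For the upper bound, let $S_s$ be the union of the pairs $\{i,i+1\}$ with the $s$ largest values of $w_i$. Give $S_s$ weight $8(w_{(s)}-w_{(s+1)})$, where $w_{(k)}=0$. The cost is at most $16\sum_sw_{(s)}\tau_{s-1}$. For each $i<k$, the information is at least $8w_i\big(h(p_i,q_i)+h(p_{i+1},q_{i+1})\big)$. If an alternative gives mass zero to an element of $[k]$, one of these bounds is infinite. Otherwise its support is $[k]$ and $q_i<q_{i+1}$ for some $i$. Then, by \eqref{eq:h1},
\[
h(p_i,q_i)+h(p_{i+1},q_{i+1})\ge\tfrac12\big(\sqrt{p_i}-\sqrt{p_{i+1}}\big)^2\ge1/(8w_i).
\]
So the plan is feasible.

For the lower bound, obtain $Q^i\in\Alt(P)$ by moving mass $\frac23(p_i-p_{i+1})$ from $i$ to $i+1$. By \eqref{eq:h1}, $D_S(Q^i)\le D(P\|Q^i)\le2/w_i$. Also $D_S(Q^i)=0$ unless $S$ meets $\{i,i+1\}$. The second term of $B_s(Q^i)$ vanishes, because $\tau_s(Q^i)\ge\tau_s$. The first is nonzero only if $p_i-p_{i+1}>0.6p_i$, in which case $p_i\le3/w_i$. Hence $B_s(Q^i)\le(3/w_i)\min\{1,sp_i/\tau_s\}$, and every feasible plan satisfies
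\[
w_i\le3\sum_Sx_S\one\{S\cap\{i,i+1\}\ne\emptyset\}+3\sum_sy_s\min\{1,sp_i/\tau_s\}.
\]
Multiply the inequality for the $j$th largest $w_i$ by $\tau_{j-1}$ and sum over $j$. By \eqref{eq:rearr} and \eqref{eq:frac},
\[
\sum_jw_{(j)}\tau_{j-1}\le3\sum_Sx_SG(2|S|)+3\sum_sy_sG(2s)\le6c(x,y).
\]
Taking the infimum over feasible plans completes the proof.\qed

\end{document}
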